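\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}

\begin{document}

\title{Polynomially Many Distributions Suffice for Stochastic Programs with Pooled Decision-Dependent Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-stage stochastic programs in which each of $n$ facilities selects the distribution of its own bounded output, and the second stage depends on the sum of these independent outputs in $\R^m$. For fixed $m$ and $\eps$, we reduce the exponentially many distributions to $n^{m(3m+5)/4+o(1)}$ in polynomial time. The optimal value changes by at most $\eps$, on the scale of a single facility, simultaneously for all $1$-Lipschitz recourse functions, linear or mixed-integer. The retained distributions form a Wasserstein cover, and the exponent is best possible for such covers. Pooling is essential: with transportation to five markets, an error of $n^{1/2-\gamma}$ is NP-hard to achieve for every $\gamma>0$.
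\end{abstract}

\section{Introduction}\label{sec:intro}

A two-stage stochastic program with decision-dependent uncertainty, in the form studied by Pantuso and Hewitt \cite{PH}, reads
\[
\min_{x\in\mc X}\ c^\top x+\sum_{d\in\mc D}\mathbf 1_d(x)\,\Ex_{\mathsf P_d}[Q(x,\xi)].
\]
The functions $\mathbf 1_d$ indicate the cells of a partition of $\mc X$, and each cell has its own distribution $\mathsf P_d$. In their application, each of $n$ facilities runs at one of $J$ levels, and the level determines the distribution of its yield. Thus $|\mc D|=J^n$. Their L-Shaped method generates cuts that bind on one cell only, so with these cuts alone it visits every cell. They leave open how to transfer cuts between distributions and how to discard cells by preprocessing. Both questions ask whether the enumeration of $\mc D$ can be avoided.

In this paper we answer this question when the outputs of the facilities are independent and pooled. Facility $i\in\{1,\dots,n\}$ has a finite set $\mc A_i$ of options. Option $a$ has a cost $c_{ia}\in\R$ and a random output $\xi_{ia}\in\R^m$. A \emph{plan} is an element of $\mc X=\prod_i\mc A_i$, and the problem is
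\begin{equation}\label{eq:problem}
\min_{x\in\mc X}\ F(x)=c(x)+\Ex\,Q(\xi_x),\qquad c(x)=\sum_i c_{i,x_i},\qquad \xi_x=\sum_i\xi_{i,x_i}.
\end{equation}
With $|\cdot|$ the Euclidean norm, we assume the following.
\begin{itemize}
\item[\textbf{A1}] Outputs of different facilities are independent, and $|\xi_{ia}|\le1$.
\item[\textbf{A2}] The function $Q:\R^m\to\R$ is $1$-Lipschitz.
\end{itemize}
The two constants only fix the units. The distributions are otherwise arbitrary. They may be discrete, nearly degenerate, or driven by rare disruptions. The function $Q$ is the second stage cost, averaged over any exogenous uncertainty that is independent of the outputs. It need not be convex. After scaling, A2 holds for a finite-valued linear second stage of any size. It also holds for a finite-valued mixed-integer second stage in which the $m$ rows containing $\xi_x$ have penalized continuous slacks.

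Let $W_1(\xi,\xi')$ be the Wasserstein distance, that is, the supremum of $\Ex f(\xi)-\Ex f(\xi')$ over $1$-Lipschitz functions $f$.

\begin{definition}\label{def:cover}
A set $\mc C\subseteq\mc X$ is an \emph{$\eps$-cover} if for every $x\in\mc X$ there is $y\in\mc C$ with $c(y)\le c(x)$ and $W_1(\xi_x,\xi_y)\le\eps$.
\end{definition}

A lower bound on $F(y)$, reduced by $\eps$, is valid for every plan that $y$ represents. In particular, $\min_{\mc C}F\le\min_{\mc X}F+\eps$ for every $Q$ satisfying A2. This is a demanding accuracy. The objective is typically of order $n$ and the effect of randomness is typically of order $\sqrt n$, whereas $\eps$ is a fraction of the effect of one facility.

Our main result is an algorithm that computes an $\eps$-cover with $n^{\kappa+o(1)}$ plans, for fixed $m$ and $\eps$, where
\begin{equation}\label{eq:kappa}
\kappa=\frac{m(3m+5)}4=m+\frac{m(m+1)}4+\frac{m^2}2 .
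\end{equation}
The three terms count the possible means, the covariance matrices, and the lattices near which $\xi_x$ may concentrate. For a single product, $n^{2+o(1)}$ of the $J^n$ distributions suffice. The running time has the form $f(m,\eps)\,n^{O(m^2)}$. We show that $\kappa$ is optimal for covers. Under standard complexity assumptions, no algorithm for \eqref{eq:problem} has an exponent of smaller order than $m^2$, and none is polynomial in $1/\eps$.

We then apply the results to two of the production planning problems of \cite{PH}. For the first, with normal demand and randomly perturbed costs, the retained distributions include the exactly optimal one with high probability. In the second, facilities have their own transportation costs, so outputs are not pooled. There we show that the best error attainable in polynomial time is $n^{1/2\pm o(1)}$, unless $\mathrm{NP}=\mathrm{RP}$.

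Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:method} presents and analyzes the method. Section~\ref{sec:app} treats production planning, Section~\ref{sec:lower} proves the lower bounds for \eqref{eq:problem}, and Section~\ref{sec:concl} concludes.

\section{Literature and contribution}\label{sec:lit}

Two lines of work bear on \eqref{eq:problem}. The first concerns stochastic programs whose decisions select the distribution. Jonsbr{\aa}ten, Wets and Woodruff \cite{JWW} use implicit enumeration. Hewitt and Pantuso \cite{HP} give a Benders method for endogenous yields, and \cite{PH} gives a general L-Shaped method. That method has since been applied to pricing \cite{DP26} and to flexibility design \cite{FGPW}. The authors of \cite{FGPW} point out that distribution-specific cuts force a visit to every distribution, and they add inequalities that reduce this effect in experiments. Bazotte, Carvalho and Vidal \cite{BCV} instead transform endogenous random variables into exogenous ones. These methods handle more general models than ours, but do not come with polynomial running time bounds.

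The second line concerns sums of independent random variables. Li and Deshpande \cite{LD} maximize the expected utility of such a sum by dynamic programming on expectations of exponentials. Li and Yuan \cite{LY} use Poisson approximation for the same purpose. Their errors are a fraction of the range of the utility or of the optimal value, which for \eqref{eq:problem} is in general of order $\eps n$. Their additive schemes also have running times whose exponent grows with $1/\eps$. De \cite{De} treats chance constraints for variables with a common small support or bounded kurtosis. Small covers in total variation are known for sums of indicators \cite{DaP}, bounded integer variables \cite{DKS} and categorical vectors \cite{DDKT}. In all three cases the supporting lattice is fixed in advance. Normal approximation in Wasserstein distance, see e.g.\ \cite{Zhai}, applies to real vectors. In our units its error does not tend to zero, because it misses both lattices and rare events.

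This article contributes a polynomial cover for arbitrary bounded real vectors, with the sharp exponent, and an algorithm that constructs it while respecting costs. To our knowledge, no earlier algorithm solves \eqref{eq:problem} in polynomial time to every fixed absolute accuracy, even for $m=1$.

Several ingredients are borrowed. Pruning lists of partial solutions goes back to approximation schemes for the knapsack problem \cite{IK}. Expanding the logarithm of a Fourier transform near the few points where the transform is large is an idea of \cite{DKS}. The additive structure of such points is classical in the study of concentration functions \cite{Hal}. Distances based on $|\phi-\phi'|/|t|^s$ appear in \cite{GTW}, and the entropy of bounded analytic functions is computed in \cite{KT}. There are two new steps. One is a relative Fourier discrepancy that does not accumulate under convolution. The other shows that only $m$ frequencies, however many are relevant, need to be located to a precision that depends on $n$.

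\section{A covering method for problems with endogenous uncertainty}\label{sec:method}

Throughout, $n\ge3$, and $C$ denotes positive constants that depend only on $m$ and may change between occurrences. In statements about computation, the distributions are finitely supported with rational data, and $Q$ is given by an evaluation oracle. Other distributions can first be rounded by at most $\eps/n$, which moves each $\xi_x$ by at most $\eps$.

A \emph{block} is a set $I$ of $k$ facilities, and its weight is $\theta=k/n$. A plan $x$ for $I$ has total output $\xi_x$, with mean $\mu_x$, covariance matrix $\Sigma_x$ and characteristic function $\phi_x(t)=\Ex e^{\iu t^\top\xi_x}$. Let $\psi_i$ be the characteristic function of the centered output $X_i=\xi_{i,x_i}-\Ex\xi_{i,x_i}$, and set
\[
\psi_x=\prod_{i\in I}\psi_i,\qquad g_x(t)=\sum_{i\in I}\bigl(1-|\psi_i(t)|^2\bigr),\qquad w_x(t)=g_x(t)+\theta .
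\]
We write $\|s\|_\Sigma^2=s^\top\Sigma s$. Note that $|X_i|\le2$ and $\operatorname{tr}\Sigma_x\le k$. Given a cutoff $T>0$, the \emph{discrepancy} between two plans for the same block is
\begin{equation}\label{eq:rho}
\rho(x,y)=\sup_{0<|t|\le T}\frac{|g_x(t)-g_y(t)|+|\phi_x(t)-\phi_y(t)|/|t|}{w_x(t)} .
\end{equation}

Algorithm~\ref{alg} is called on the block of all facilities. It has parameters $T$ and $\delta$, and it uses any estimate $\tilde\rho$ with $|\tilde\rho-\rho|\le\delta$. It never looks at $Q$.

\begin{algorithm}[htp]
\caption{$\textsc{Cover}(I)$}\label{alg}
\begin{algorithmic}
\If{$I=\{i\}$}
\State Let the candidates be $\mc A_i$
\Else
\State Split $I$ into $I_1$ and $I_2$, with sizes differing by at most one
\State Let the candidates be $\textsc{Cover}(I_1)\times\textsc{Cover}(I_2)$
\EndIf
\State $\mc C\gets\emptyset$
\For{each candidate $x$, in order of non-decreasing cost}
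\State Add $x$ to $\mc C$ if $\tilde\rho(x,y)>2\delta$ for all $y\in\mc C$
\EndFor
\State \Return $\mc C$
\end{algorithmic}
\end{algorithm}

To compute $\tilde\rho$, use polar coordinates $t=ru$. We have $w_x\ge1/n$ and $(\phi_x-\phi_y)(ru)/r=\int_0^1u^\top\nabla(\phi_x-\phi_y)(vru)\,dv$. Hence the quotient in \eqref{eq:rho} is Lipschitz in $(r,u)$, with a constant polynomial in $n(1+T)$. A grid of $(Cn(1+T)/\delta)^{O(m)}$ points therefore suffices.

We first show that pruning is safe and that few plans survive it. We then pass from characteristic functions to expected costs.

\subsection{Safety of pruning}

The following elementary facts are used repeatedly.

\begin{lemma}\label{lem:basic}
For every plan, with subscripts omitted:
\begin{itemize}
\item[(a)] $\sqrt g$ and $\sqrt w$ are even and subadditive;
\item[(b)] $g(s)\le\|s\|_\Sigma^2$ for all $s$, and $g(s)\ge\frac12\|s\|_\Sigma^2$ for $|s|\le1$;
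\item[(c)] $|\phi|=|\psi|\le e^{-g/2}$;
\item[(d)] $\bigl|\psi(\sum_pu_p)-\prod_p\psi(u_p)\bigr|\le\bigl(\sum_p\sqrt{g(u_p)}\bigr)^2$ for any finite list of points $u_p\in\R^m$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Delta_i$ be the difference of two independent copies of output $i$, so $|\Delta_i|\le2$. Then
\begin{equation}\label{eq:g}
g(t)=\sum_i\Ex\bigl(1-\cos t^\top\Delta_i\bigr)=\tfrac12\sum_i\Ex\bigl|e^{\iu t^\top\Delta_i}-1\bigr|^2 .
\end{equation}
Minkowski's inequality gives (a). Part (b) follows from $1-\cos v\le v^2/2$, and from $1-\cos v\ge v^2/4$ for $|v|\le2$. Part (c) follows from $v\le e^{v-1}$ with $v=|\psi_i|^2$. Finally, $\psi(t+s)-\psi(t)\psi(s)$ is a covariance of two variables with variances $1-|\psi(t)|^2\le g(t)$ and $1-|\psi(s)|^2\le g(s)$. Its modulus is thus at most $\sqrt{g(t)g(s)}$. Induction and (a) give (d).
\end{proof}

Because the denominator in \eqref{eq:rho} is additive over facilities, errors accumulate along the depth of the recursion and not over its $n$ leaves.

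\begin{theorem}\label{thm:safe}
Suppose that $\rho_0=(1+3\delta)^{\lceil\log_2n\rceil+1}-1\le\frac12$. For every $x\in\mc X$, Algorithm~\ref{alg} returns a plan $y$ with $c(y)\le c(x)$ and
\[
|\phi_x(t)-\phi_y(t)|\le4\rho_0\log(4n/\rho_0)\,|t|\qquad\text{for }|t|\le T.
\]
\end{theorem}
\begin{proof}
When disjoint blocks are joined, $g$ and $w$ add and the characteristic functions multiply. As $|\phi|\le1$, the numerator of \eqref{eq:rho} is subadditive. Therefore
\[
\rho\bigl((x_1,x_2),(y_1,y_2)\bigr)\le\max\{\rho(x_1,y_1),\rho(x_2,y_2)\}.
\]
The numerator also satisfies the triangle inequality, and $w_y\le(1+\rho(x,y))w_x$. Therefore
\[
1+\rho(x,y')\le(1+\rho(x,y))(1+\rho(y,y')).
\]
If a candidate $y$ is rejected, some retained $y'$ has $c(y')\le c(y)$ and $\rho(y,y')\le3\delta$. Induction over the levels of the recursion gives a returned $y$ with $c(y)\le c(x)$ and $\rho(x,y)\le\rho_0$.

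Put $K=4\log(4n/\rho_0)$. If $w_x(t)\le K$, the claim follows from \eqref{eq:rho}. Otherwise $w_y(t)\ge K/2$, and Lemma~\ref{lem:basic}(c) gives $|\phi_x(t)|+|\phi_y(t)|\le2e^{1/2-K/4}\le\rho_0/n$. In this case $n|t|^2\ge g_x(t)>1$, so $\rho_0/n\le\rho_0|t|$.
\end{proof}

\subsection{The number of retained plans}

We need a classification of analytic functions. Let $\mathbb B=\{z\in\mathbb C^m:|z|\le1/10\}$. Fix a number $\omega>0$ and a norm $\|\cdot\|_*$ on $\R^m$ given by an inner product. Call a function $f$, holomorphic near $\mathbb B$, \emph{regular} if
\[
|Df(0)[u]|\le C\sqrt\omega\,\|u\|_*,\qquad|D^2f(z)[u,v]|\le C\|u\|_*\|v\|_*\qquad(z\in\mathbb B,\ u,v\in\R^m).
\]

\begin{lemma}\label{lem:analytic}
Let $0<\delta\le\frac12$. Each of the following families can be split into at most $\exp(C\log^{m+1}(1/\delta))$ classes, so that the difference $e$ of two members of a class satisfies the stated bounds for real $|s|\le1/20$.
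\begin{itemize}
\item[(a)] The holomorphic functions bounded by $C$ on $\mathbb B$, with $|e(s)|\le\delta$.
\item[(b)] The regular functions, with
\begin{align}
|e(s)-e(0)|&\le\delta\,(\omega+\|s\|_*^2),\label{eq:an1}\\
\bigl|e(s)-e(0)-De(0)[s]-\tfrac12D^2e(0)[s,s]\bigr|&\le\delta\,|s|\,\|s\|_*^2.\label{eq:an2}
\end{align}
\end{itemize}
\end{lemma}
\begin{proof}
(a) By Cauchy's estimate on complex lines, the homogeneous Taylor term of degree $d$ is at most $C2^{-d}$ on $\frac12\mathbb B$. Truncating at degree $C\log(1/\delta)$ therefore costs at most $\delta/4$. The truncations are bounded in the supremum norm on $\frac12\mathbb B$, and they lie in a space of dimension at most $C\log^m(1/\delta)$. The volume bound for covering numbers gives the claim, even for complex $s\in\frac12\mathbb B$.

(b) Take a $\|\cdot\|_*$-orthonormal basis $(u_a)$ and put $\delta'=\delta/C$. Classify each $Df(0)[u_a]$ to within $\delta'\sqrt\omega$. Classify each function $D^2f(\cdot)[u_a,u_b]$ to within $\delta'$ by (a). Taylor's formula gives \eqref{eq:an1}. By the Schwarz lemma, $|(D^2e(z)-D^2e(0))[u_a,u_b]|\le40\delta'|z|$ on $\frac12\mathbb B$. Taylor's formula then gives \eqref{eq:an2}.
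\end{proof}

The next theorem is the core of the analysis. It holds for arbitrary, possibly infinite, sets of options satisfying A1.

\begin{theorem}\label{thm:classes}
Let $T\ge1$ and $0<\delta\le\frac12$. The plans for a block of weight $\theta$ can be split into at most
\[
n^\kappa\,\theta^{-m}\exp\Bigl(CT^m\log^{m+1}\bigl(T\delta^{-1}\log n\bigr)\Bigr)
\]
classes such that $\rho(x,y)\le\delta$ for all $x,y$ in the same class. Consequently, Algorithm~\ref{alg} retains at most this many plans for the block.
\end{theorem}
\begin{proof}
The last statement holds because two plans in one class have $\tilde\rho\le2\delta$. For the first, it suffices to obtain $\rho\le C\delta$ and then rescale $\delta$. We refine a partition in five steps, each applied to every class of the preceding step.

\medskip\noindent\emph{Step 1: mean and covariance.} Split so that, within a class,
\begin{equation}\label{eq:moments}
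|\mu_x-\mu_y|\le\delta\theta,\qquad\bigl\|\Sigma_x^{1/2}-\Sigma_y^{1/2}\bigr\|_{\mathrm{op}}\le\delta\sqrt\theta .
\end{equation}
Since $|\mu_x|\le n\theta$ and $\|\Sigma_x^{1/2}\|_{\mathrm{op}}\le\sqrt{n\theta}$, this takes at most $(Cn/\delta)^m(C\sqrt n/\delta)^{m(m+1)/2}$ classes. In each class fix the covariance matrix $\Sigma_0$ of one member, and put $\|s\|_*^2=\|s\|_{\Sigma_0}^2+\theta|s|^2$. By \eqref{eq:moments} and Lemma~\ref{lem:basic}(b), every member satisfies
\begin{equation}\label{eq:norm}
g_x(s)\le\|s\|_{\Sigma_x}^2\le2\|s\|_*^2\ \text{ for all }s,\qquad\|s\|_*^2\le4w_x(s)\ \text{ for }|s|\le1 .
\end{equation}

\medskip\noindent\emph{Step 2: levels.} Write the shell $\{1/20\le|t|\le T\}$ as a union of $N\le CT^m$ compact sets $E_1,\dots,E_N$ of diameter at most $1/20$. Split according to the numbers $\omega_j\in\{\theta,2\theta,4\theta,\dots\}$ defined by
\[
\omega_j\le\min_{E_j}w_x<2\omega_j .
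\]
As $w_x\le(n+1)\theta$, this multiplies the number of classes by at most $(C\log n)^N$. In each class, renumber the sets so that $\omega_1\le\dots\le\omega_N$.

\medskip\noindent\emph{Step 3: anchors.} For $j=1,\dots,N$ in turn, we split further and choose a point $t_j\in E_j$, common to the class, such that
\begin{equation}\label{eq:anchor}
w_x(t_j)\le8\omega_j\quad\text{for all members }x.
\end{equation}
We call $t_j$ an anchor, and we designate some anchors as \emph{generators}. Let $H=\lceil((2m+3)T)^m\rceil$, and let $b_1,\dots,b_r$ be the generators chosen so far. Call a point $u$ \emph{dependent} if there are integers $1\le q\le H$ and $|\nu_l|\le H$ with
\begin{equation}\label{eq:dep}
|s|\le1,\qquad\text{where } s=qu-\sum_{l\le r}\nu_lb_l .
\end{equation}
A new anchor becomes a generator exactly when it is not dependent.

There are never more than $m$ generators. Otherwise, consider the $(H+1)^{m+1}$ combinations of the first $m+1$ generators with coefficients in $\{0,\dots,H\}$. Any two are more than $1$ apart, as one sees from the last coefficient in which they differ. They lie in a ball of radius $(m+1)HT$. By volume there are at most $((2m+3)HT)^m\le H^{m+1}$ of them, a contradiction.

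At stage $j$, let $u_x$ be a minimizer of $w_x$ on $E_j$. First split according to whether $u_x$ is dependent.
\begin{itemize}
\item If it is, then subadditivity, \eqref{eq:anchor} and the ordering of the $\omega_j$ give $g_x(s)\le CH^2\omega_j$ for the vector $s$ in \eqref{eq:dep}. By \eqref{eq:norm}, $\|s\|_*\le CH\sqrt{\omega_j}$. Thus $u_x$ is within this distance of one of at most $(2H+1)^{m+1}$ points $q^{-1}\sum_l\nu_lb_l$. It therefore lies in one of $CH^{2m+1}$ fixed sets of $\|\cdot\|_*$-diameter at most $\sqrt{\omega_j}$.
\item If it is not, cover $E_j$ by $Cn^{m/2}$ sets of Euclidean diameter at most $(2n)^{-1/2}$. Since $\|s\|_*^2\le2k|s|^2$, these have $\|\cdot\|_*$-diameter at most $\sqrt\theta\le\sqrt{\omega_j}$.
\end{itemize}
Now split according to the set containing $u_x$, and let $t_j$ be the point $u_x$ of one member. Every member has $\sqrt{w_x(t_j)}\le\sqrt{w_x(u_x)}+\sqrt{g_x(t_j-u_x)}\le2\sqrt{2\omega_j}$, which is \eqref{eq:anchor}. The second case occurs at most $m$ times in the history of any class. Hence Step 3 multiplies the number of classes by at most $(CH^{2m+1})^N(Cn^{m/2})^m$.

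\medskip\noindent\emph{Step 4: local expansions.} Add the anchor $t_0=0$, with $\omega_0=\theta$. For $z\in\mathbb B$ we have $|\psi_i(t_j+z)-\psi_i(t_j)|\le e^{1/5}-1<\frac14$. We can therefore write $\psi_x(t_j+z)=\beta_{xj}(z)\exp\ell_{xj}(z)$, where
\[
\beta_{xj}(z)=\prod_{i:\,|\psi_i(t_j)|<1/2}\psi_i(t_j+z),\qquad
\ell_{xj}(z)=\sum_{i:\,|\psi_i(t_j)|\ge1/2}\log\psi_i(t_j+z).
\]
The logarithms are holomorphic on $\mathbb B$, and we take $\ell_{x0}(0)=0$. We have $|\beta_{xj}|\le1$ on $\mathbb B$, and $\operatorname{Re}\ell_{xj}\le0$ at real points. If $\omega_j<1/12$, then $g_x(t_j)<2/3$, so
\begin{equation}\label{eq:nobad}
\beta_{xj}\equiv1\quad\text{whenever }\omega_j<1/12\text{ or }j=0 .
\end{equation}

The functions $\ell_{xj}$ and $g_x(t_j+\cdot)$ are regular with $\omega=\omega_j$, where $g_x$ is extended to $\mathbb C^m$ by the cosine formula in \eqref{eq:g}. To see this, let $\Sigma_i$ be the covariance matrix of $X_i$. On $t_j+\mathbb B$,
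\[
|D\psi_i[u]|\le e^{1/5}\|u\|_{\Sigma_i},\qquad|D^2\psi_i[u,v]|\le e^{1/5}\|u\|_{\Sigma_i}\|v\|_{\Sigma_i}.
\]
Since $X_i$ is centered, we also have
\[
|D\psi_i(t_j)[u]|=\bigl|\Ex\bigl[u^\top X_i\,(e^{\iu t_j^\top X_i}-\psi_i(t_j))\bigr]\bigr|\le\|u\|_{\Sigma_i}\sqrt{1-|\psi_i(t_j)|^2}.
\]
The factors entering $\ell_{xj}$ have modulus at least $\frac14$ on $t_j+\mathbb B$. Summing over $i$ with the Cauchy--Schwarz inequality gives
\[
|D\ell_{xj}(0)[u]|\le C\sqrt{g_x(t_j)}\,\|u\|_{\Sigma_x},\qquad|D^2\ell_{xj}(z)[u,v]|\le C\|u\|_{\Sigma_x}\|v\|_{\Sigma_x}.
\]
The same bounds for $g_x(t_j+\cdot)$ follow by differentiating \eqref{eq:g} and using $\sin^2\le2(1-\cos)$. Regularity now follows from \eqref{eq:norm} and \eqref{eq:anchor}.

Split according to the classes of $\beta_{xj}$, $\ell_{xj}$ and $g_x(t_j+\cdot)$ in Lemma~\ref{lem:analytic}, for $j=0,\dots,N$. This costs a factor $\exp(CN\log^{m+1}(1/\delta))$.

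\medskip\noindent\emph{Step 5: values at the anchors.} For $j=1,\dots,N$ in turn, split so that three quantities each vary by at most $\delta\omega_j$ within a class. They are $g_x(t_j)$, $\operatorname{Re}\ell_{xj}(0)$, and the phase $\alpha_x(t_j)=\operatorname{Im}\ell_{xj}(0)\in\R/2\pi\mathbb Z$. The first two have modulus at most $C\omega_j$, so each costs a factor $C/\delta$. The phase costs $C/\delta$ if $\omega_j\ge1/12$. It costs at most $C/(\delta\theta)$ if $t_j$ is a generator.

It remains to treat a dependent anchor with $\omega_j<1/12$. Take a relation \eqref{eq:dep} for $u=t_j$. It writes $s$ as a sum of at most $(m+1)H$ points, each equal to $t_j$ or to some $\pm b_l$. By Lemma~\ref{lem:basic}(d), the product of the values of $\psi_x$ at these points is within $CH^2\omega_j$ of $\psi_x(s)$. Moreover,
\[
|\psi_x(s)-1|\le\tfrac12\|s\|_{\Sigma_x}^2\le g_x(s)\le CH^2\omega_j .
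\]
By \eqref{eq:nobad}, the product is nonzero and has argument $q\alpha_x(t_j)-\sum_l\nu_l\alpha_x(b_l)$. Since $|\arg\zeta|\le\pi|\zeta-1|$ for $\zeta\ne0$, this argument is within $CH^2\omega_j$ of zero modulo $2\pi$. The sum $\sum_l\nu_l\alpha_x(b_l)$ has already been fixed to within $mH\omega_j$. Thus $\alpha_x(t_j)$ lies in a fixed union of $q$ arcs of total length at most $CH^2\omega_j$, and it costs only a factor $CH^2/\delta$. In total, Step 5 costs a factor $(CH/\delta)^{CN}\theta^{-m}$.

\medskip\noindent\emph{Conclusion.} By \eqref{eq:kappa} and $H\le CT^m$, the product of the five factors has the stated form. Let $x,y$ be in the same final class. By \eqref{eq:moments}, $|\phi_x(t)-\phi_y(t)|\le|\psi_x(t)-\psi_y(t)|+\delta\theta|t|$. It is therefore enough to show
\begin{equation}\label{eq:goal}
|g_x(t)-g_y(t)|\le C\delta w_x(t),\qquad|\psi_x(t)-\psi_y(t)|\le C\delta|t|\,w_x(t).
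\end{equation}

First let $t=t_j+s\in E_j$. Then $\omega_j\le w_x(t)$ and $\|s\|_*^2\le4w_x(s)\le8(w_x(t)+w_x(t_j))\le72w_x(t)$. By \eqref{eq:an1} and Step 5, both $g_x(t)-g_y(t)$ and $\ell_{xj}(s)-\ell_{yj}(s)$ have modulus at most $C\delta w_x(t)$, the latter modulo $2\pi\iu$. By \eqref{eq:nobad} and Lemma~\ref{lem:analytic}(a), $|\beta_{xj}(s)-\beta_{yj}(s)|\le12\delta\omega_j$. The exponential is $1$-Lipschitz on the left half-plane, and $|t|\ge1/20$. This gives \eqref{eq:goal}.

Now let $|t|\le1/20$, so that $\theta+\|t\|_*^2\le5w_x(t)$. The first bound in \eqref{eq:goal} follows from \eqref{eq:an1} at $t_0$. At the origin, $\ell_{x0}$ has value and gradient zero and Hessian $-\Sigma_x$. Hence \eqref{eq:an2} and \eqref{eq:moments} give
\[
|\psi_x(t)-\psi_y(t)|\le\tfrac12\bigl|\|t\|_{\Sigma_x}^2-\|t\|_{\Sigma_y}^2\bigr|+\delta|t|\,\|t\|_*^2\le C\delta|t|\bigl(\sqrt\theta\,\|t\|_*+\|t\|_*^2\bigr).
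\]
This is at most $C\delta|t|w_x(t)$, as required.
\end{proof}

\subsection{From characteristic functions to expected costs}

Let $Z$ be a standard normal vector in $\R^m$, independent of the outputs. It is important that the next lemma loses only a power of $\log n$. Losing a power of $n$ would force $\delta$ to be polynomially small, and Theorem~\ref{thm:classes} would then be only quasi-polynomial.

\begin{lemma}\label{lem:inversion}
Let $x,y\in\mc X$, $h>0$ and $0<\eta\le\frac12$. Put $a=1+1/h$ and $L=\log(an/\eta^2)$. If
\begin{equation}\label{eq:hyp}
|\phi_x(t)-\phi_y(t)|\,e^{-h^2|t|^2/4}\le\eta|t|\quad\text{for all }t\in\R^m,
\end{equation}
then $W_1(\xi_x+hZ,\xi_y+hZ)\le C\eta\,a^{2m}L^{2m+1}$.
\end{lemma}
\begin{proof}
Fix $r$ with $h\le r\le n/\eta$. Let $p_x$ be the density of $\xi_x+rZ$, let $\hat p_x$ be its characteristic function, and put $A_x=\Sigma_x+r^2I$. We first show that
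\begin{equation}\label{eq:tv}
\|p_x-p_y\|_1\le C(aL)^{2m}\eta/r .
\end{equation}
We have $|\hat p_x|\le e^{-G/2}$, where $G(t)=g_x(t)+r^2|t|^2$ has an even and subadditive square root. Tile $\R^m$ by cubes of diameter $1$, and let $u$ minimize $G$ on one of them. For $t$ in that cube, $G(t)\ge r^2|u|^2$ and $G(t)\ge\frac14G(t-u)\ge\frac18\|t-u\|_{A_x}^2$. Averaging these two bounds, integrating, and summing over the cubes gives
\[
\int|\hat p_x|^{1/L}\le C\bigl(1+\sqrt L/r\bigr)^mL^{m/2}(\det A_x)^{-1/2}\le C(aL)^m(\det A_x)^{-1/2}.
\]
By \eqref{eq:hyp}, $|\hat p_x-\hat p_y|\le\eta|t|e^{-r^2|t|^2/4}\le\eta/r$. Since $\eta/r\ge e^{-L}$, it follows that
\[
|\hat p_x-\hat p_y|\le(\eta/r)^{1-1/L}|\hat p_x-\hat p_y|^{1/L}\le e\,(\eta/r)\bigl(|\hat p_x|^{1/L}+|\hat p_y|^{1/L}\bigr).
\]
Assume by symmetry that $\det A_x\le\det A_y$. Fourier inversion gives
\[
\|p_x-p_y\|_\infty\le C(aL)^m(\det A_x)^{-1/2}\eta/r.
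\]
Each coordinate of $A_x^{-1/2}(\xi_x+rZ-\mu_x)$ has variance one. It is the sum of a normal variable and independent centered terms bounded by $2a$. By Bernstein's inequality, $p_x$ has mass at most $e^{-L}\le\eta/r$ outside a set of volume $C(aL)^m(\det A_x)^{1/2}$. As $\|p_x-p_y\|_1=2\int(p_x-p_y)_+$, this proves \eqref{eq:tv}.

Now let $f$ be $1$-Lipschitz. Put $f_r(z)=\Ex f(z+rZ)$ and $d(r)=\Ex f_r(\xi_x)-\Ex f_r(\xi_y)$. Since $\|f-f_r\|_\infty\le r\sqrt m$, the bound \eqref{eq:tv} gives
\[
|d(r)-d(\sqrt2\,r)|=\Bigl|\int(f-f_r)(p_x-p_y)\Bigr|\le C(aL)^{2m}\eta .
\]
Starting from $r=h$, at most $CL$ such steps reach some $R\ge n/\eta$. The function $f_R$ is $1$-Lipschitz and its Hessian has norm at most $1/R$. Hence $|d(R)|\le|\mu_x-\mu_y|+n/R$. Letting $t\to0$ in \eqref{eq:hyp} gives $|\mu_x-\mu_y|\le\eta$, so $|d(R)|\le2\eta$. Adding the steps bounds $|d(h)|$ as claimed.
\end{proof}

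\subsection{Accuracy and running time}

Call $\mc C$ an \emph{$(\eps,h)$-cover} if Definition~\ref{def:cover} holds with $\xi_x+hZ$ and $\xi_y+hZ$ in place of $\xi_x$ and $\xi_y$. Such a set is also an $(\eps,h')$-cover for every $h'\ge h$. Write $\Lambda=\log(\eps^{-1}\log n)$.

\begin{proposition}\label{prop:smooth}
With suitable $T$ and $\delta$, Algorithm~\ref{alg} has the following properties.
\begin{itemize}
\item[(a)] If $0<\eps\le\frac12$ and $\eps\le h\le1$, it returns an $(\eps,h)$-cover with at most $n^\kappa\exp(Ch^{-m}\Lambda^{2m+1})$ plans. No call retains more than $n^m$ times this number.
\item[(b)] For fixed $m$ and $p,\gamma>0$, and large $n$, it returns an $(n^{-p},n^\gamma)$-cover in polynomial time.
\end{itemize}
\end{proposition}
\begin{proof}
(a) For a large constant $K=K(m)$, take
\[
\delta=(\eps/\log n)^K,\qquad\eta=\sqrt\delta,\qquad T=2h^{-1}\sqrt{\log(2/\eta)}.
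\]
Then $\rho_0\le C\delta\log n$ and $4\rho_0\log(4n/\rho_0)\le\eta$. Theorem~\ref{thm:safe} gives \eqref{eq:hyp} for $|t|\le T$. For $|t|>T\ge1$, it holds because $2e^{-h^2T^2/4}=\eta$. The bound of Lemma~\ref{lem:inversion} is at most $\eps$ once $K$ is large. The size bounds follow from Theorem~\ref{thm:classes}, since $\theta=1$ in the outermost call and $\theta\ge1/n$ in all others.

(b) Take $\delta=n^{-2p-2}$, $\eta=\sqrt\delta$, $h=n^\gamma$ and $T=n^{-\gamma/2}$. For large $n$, \eqref{eq:hyp} follows from Theorem~\ref{thm:safe} and $2e^{-n^\gamma/4}\le\eta T$. Lemma~\ref{lem:inversion} then gives error at most $n^{-p}$.

The functions $g_x$ and $\log\phi_x$ vanish at $0$, and they are holomorphic and bounded by $Cn$ on $\mathbb B$. For $|t|\le T$, their Taylor polynomials of a constant degree, depending on $p$ and $\gamma$, have error at most $\delta|t|/(8n)$. Round the coefficients of these polynomials to a small constant multiple of $\delta/n$. This gives polynomially many classes, and $\rho\le\delta$ within each because $w_x\ge1/n$. Every call therefore retains polynomially many plans.
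\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Assume A1 and let $0<\eps\le\frac12$. With suitable $T$ and $\delta$, Algorithm~\ref{alg} returns an $\eps$-cover with at most
\[
n^{m(3m+5)/4}\exp\bigl(C\eps^{-m}\Lambda^{2m+1}\bigr)
\]
plans. Under A2, a plan $y$ with $F(y)\le\min_{\mc X}F+\eps$ can be found deterministically. For both tasks, the number of operations and evaluations of $Q$ is at most
\[
n^{O(m^2)}\exp\bigl(C\eps^{-m}\log^{2m+1}(1/\eps)\bigr)
\]
times a fixed polynomial in the input length.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:smooth}(a) with both the accuracy and $h$ equal to $\eps/(1+2\sqrt m)$. Since $W_1(\xi_x,\xi_x+hZ)\le h\sqrt m$, the result is an $\eps$-cover of the stated size.

There are fewer than $2n$ calls. If $N_*$ bounds the length of every retained list, each call makes at most $N_*\max\{N_*^2,\max_i|\mc A_i|\}$ comparisons. Moreover,
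\[
C\eps^{-m}\Lambda^{2m+1}\le\log n+C'\eps^{-m}\log^{2m+1}(1/\eps).
\]
Indeed, if $\log n\le\eps^{-2m}$, then $\Lambda\le(2m+1)\log(1/\eps)$. Otherwise the left side is at most $C\sqrt{\log n}\,(2\log\log n)^{2m+1}$. This proves the time bound for the cover.

To evaluate a plan to within $\eps$, round its outputs to a grid of mesh at most $\eps/(n\sqrt m)$ and convolve. This uses $Q$ at $(Cn^2/\eps)^m$ points. The plan in the cover with the best estimate has error at most $3\eps$, and we replace $\eps$ by $\eps/3$.
\end{proof}

The same proof allows a fixed number of additive first stage constraints with polynomially bounded integer coefficients. One keeps a separate list for each value of their left-hand sides, at a polynomial cost in size and time.

\section{Application to production planning}\label{sec:app}

We consider the first two production planning problems of \cite{PH}. We assume that yields are independent across facilities and independent of demand. Quantities are measured in units of the largest admissible volume of a facility, and prices in units of the full selling price.

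\subsection{Variant 1: one market}

Facility $f$ chooses a level $l$ and a volume $x_f\in[L_{fl},U_{fl}]\subseteq[0,1]$, at a cost $C_fx_f\ge0$. It produces $Y_{fl}x_f$, where the yield $Y_{fl}$ lies in $[0,1]$. With demand $D$ and salvage price $O\in[0,1)$, the recourse function is
\[
Q(z)=-z+(1-O)\,\Ex(z-D)_+ ,
\]
which satisfies A2. We also allow a fixed charge for each pair $(f,l)$. Let $N_0$ be the number of such pairs.

\begin{theorem}\label{thm:v1}
\begin{itemize}
\item[(a)] For every fixed $\eps>0$, one can compute in polynomial time a list of $n^{2+o(1)}$ production plans that contains an $\eps$-optimal plan, whatever the distribution of $D$.
\item[(b)] Let $D$ be normal with standard deviation $\sigma\ge1$. Let the fixed charges be drawn independently, with densities at most $\varphi\ge1$. For $0<\pi_0\le1$, put $\eps=\pi_0/(2\varphi N_0)$. One can compute a list of $n^2\exp(C\Lambda^3)$ combinations of levels that contains the optimal combination with probability at least $1-\pi_0$. If $\sigma\ge n^\gamma$ and $\eps\ge n^{-p}$ for fixed $\gamma,p>0$, a list with this guarantee can be computed in polynomial time.
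\end{itemize}
\end{theorem}
\begin{proof}
Round each volume down, within its level, to a grid of mesh $\eps/n$. The cost does not increase, and the total output moves by at most $\eps$. We obtain an instance of \eqref{eq:problem} with $m=1$ and $\kappa=2$. Part (a) follows from Theorem~\ref{thm:main} after halving $\eps$.

In (b), $Q(z)=\Ex Q_0(z+\sigma Z)$ with $Q_0(z)=-z+(1-O)(z-\Ex D)_+$. Hence the cover from Proposition~\ref{prop:smooth}(a) with $h=1$, or from Proposition~\ref{prop:smooth}(b), contains a $2\eps$-optimal plan. For bounded $n$, the polynomial time claim follows by enumeration.

We finish with the isolation argument of \cite{MVV,BV}. If this plan does not use the optimal combination of levels, the two best combinations have values within $2\eps$. Take a pair $(f,l)$ used by the best and not by the second. The best value with $(f,l)$, minus the best value without it, lies in $[-2\eps,0]$. For each fixed pair, this difference is the charge of the pair plus a quantity independent of that charge. A union bound gives failure probability at most $2\eps\varphi N_0=\pi_0$.
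\end{proof}

When the list in (b) succeeds, the master problem of \cite{PH} can be restricted to the listed distributions with no loss of optimality.

\subsection{Variant 2: per-unit transportation costs}

Now a unit sent from facility $f$ to market $q$ earns a margin $r_{fq}\in[0,1]$. We take five markets, as in the experiments of \cite{PH}, a zero salvage price, and finitely many options per facility. The demand vector $D$ has an explicitly listed finite distribution. By linear programming duality, the revenue from outputs $S_f$ is
\begin{equation}\label{eq:dual}
\min_{\lambda\ge0}\ \lambda^\top D+\sum_fS_f\,\chi_f(\lambda),\qquad\chi_f(\lambda)=\max_q\,(r_{fq}-\lambda_q)_+ .
\end{equation}
Only five constraints link the facilities, but the revenue is no longer a function of a sum in a fixed dimension.

Our reductions start from the problem \textsc{Balance}: given $A\in\{0,1\}^{V\times V}$ with four ones in each row, decide whether $As=0$ for some $s\in\{\pm1\}^V$. It arises from set splitting with triples by adding a new element to each triple and padding. It is therefore NP-complete \cite{Sch}. The standard reductions from 3-SAT have linear size. By \cite{IPZ}, the Exponential Time Hypothesis (ETH) thus gives a constant $\alpha_0>0$ such that \textsc{Balance} cannot be solved in time $O(2^{\alpha_0V})$.

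\begin{theorem}\label{thm:v2}
For Variant 2 with five markets, a randomized polynomial time algorithm attains expected error $O(\sqrt{n\log n})$. For every fixed $\gamma>0$, attaining error $n^{1/2-\gamma}$ is NP-hard.
\end{theorem}
\begin{proof}
For the algorithm, let each facility choose a mixture of its options, and replace its output by the resulting mean $\bar S_f$. This is a linear program. Revenue is concave in the outputs, so its value is a lower bound by Jensen's inequality. Draw the options independently from the optimal mixtures. By \eqref{eq:dual}, the expected loss is at most $\Ex\sup_{\lambda\in[0,1]^5}|\sum_f(S_f-\bar S_f)\chi_f(\lambda)|$. Hoeffding's inequality on a grid of mesh $1/n$ bounds this by $O(\sqrt{n\log n})$.

For hardness, take an instance of \textsc{Balance} with $V$ large, and an integer $M\ge V^4$.

\emph{An auxiliary objective.} Whenever $A_{ji}=1$, place sites at the points $(2j-1,i)$ and $(2j,i)$ of the plane. Call the leftmost site on each horizontal line \emph{noisy}. Each site $u$ has $M$ facilities, of which the plan activates $k_u$. An active facility produces $1$, except at a noisy site, where it produces $0$ or $2$ with equal probability. Inactive facilities produce nothing.

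Let $\mc R$ consist of the pairs of consecutive sites on a horizontal line, with target $d_R=M$, and the sets of four sites in each column $2j$, with target $d_R=2M$. Then $|\mc R|\le9V$, and each $R\in\mc R$ is cut out by an axis-parallel rectangle. Let $S(R)$ be the total output of $R$. Let $b(k)=\sqrt{2k/\pi}+O(1)$ be the expected modulus of a sum of $k$ independent uniform signs. Define
\[
\Psi=\sum_{R\in\mc R}\Ex|S(R)-d_R|-\frac{b(M)}M\sum_{u\text{ noisy}}k_u .
\]
If $As=0$, then on line $i$ activate all facilities in the even columns when $s_i=1$, and all those in the odd columns otherwise. This gives $\Psi=0$.

Conversely, suppose that $\Psi\le\sqrt M/100$. Put $\Delta_R=\sum_{u\in R}k_u-d_R$ and $y_u=k_u/M$. A set without a noisy site contributes $|\Delta_R|$ to $\Psi$. A noisy site $u$ lies in exactly one set $R$. By convexity and symmetry, the two together contribute at least $\max\{|\Delta_R|,b(k_u)\}-y_ub(M)$. Every contribution is thus at least $-O(1)$, so each is at most $\sqrt M/100+O(V)$. It follows that $|\Delta_R|\le2\sqrt M$ for all $R$. It also follows that $\sqrt{y_u}-y_u\le0.02$ at noisy sites, so there $y_u$ is within $0.05$ of $0$ or $1$. Following line $i$ from left to right, all its sites in even columns have $y_u$ within $0.1$ of a common value $(1+s_i)/2\in\{0,1\}$. The bounds on $\Delta_R$ for the columns then force $As=0$.

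\emph{Realization in Variant 2.} Let $G=2V+1$. Give a facility at $(p_1,p_2)$ the margins
\[
r_f=(1,\ p_1,\ G-p_1,\ p_2,\ G-p_2).
\]
Each $R\in\mc R$ is then described by conditions $r_{fq}\le l_q$ for $q=2,\dots,5$, with $l_q\in\{1,\dots,G\}$. Let $B=34VM$, so that $B/2$ exceeds the total output of all sites. For each $q\ge2$ and $l\in\{1,\dots,G\}$, add $B$ facilities with sure output $1$, margin $l$ in market $q$, and margin $0$ elsewhere. They cost nothing, so we may assume they are active. For each $R\in\mc R$ create a demand scenario of probability $1/|\mc R|$ with
\[
D_1=d_R,\qquad D_q=B(G-l_q)+B/2\quad(q=2,\dots,5).
\]

In this scenario, for $q\ge2$, the objective of \eqref{eq:dual} decreases in $\lambda_q$ below $l_q$ and increases above it, whatever the other coordinates. It is non-decreasing in $\lambda_1$ above $1$. We may thus take $\lambda_q=l_q$ and $\lambda_1\in[0,1]$. Then $\chi_f=1-\lambda_1$ for facilities in $R$. For all other facilities, $\chi_f$ does not depend on $\lambda_1$, since margins are integers. The revenue is therefore an affine function of the outputs plus
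\[
\min\{d_R,S(R)\}=\tfrac12\bigl(d_R+S(R)-|S(R)-d_R|\bigr).
\]
Hence the expected revenue equals
\[
\text{const}+\sum_fa_f\,\Ex S_f-\frac1{2|\mc R|}\sum_{R\in\mc R}\Ex|S(R)-d_R|,
\]
where $f$ ranges over the facilities at sites and $a_f\ge1/(2|\mc R|)$. Let the activation of $f$ cost $a_f$, reduced by $b(M)/(2|\mc R|M)$ at noisy sites. The objective becomes $\text{const}+\Psi/(2|\mc R|)$.

Finally, divide margins by $G$ and quantities by $2$, and rescale costs accordingly. A plan with error at most $\sqrt M/(CV^2)$ then decides the instance, and $n\le CV^2M$. If $M$ is a sufficiently large power of $V$, this threshold exceeds $n^{1/2-\gamma}$.
\end{proof}

\section{Optimality of the bounds}\label{sec:lower}

We return to \eqref{eq:problem}. We first bound the size of any cover from below, and then the running time of any algorithm.

\subsection{Size of covers}

\begin{theorem}\label{thm:lowercover}
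For each $m$ there is $\eps_0>0$ such that the following holds for $\eps\le\eps_0$ and all sufficiently large $n$.
\begin{itemize}
\item[(a)] Some instance with polynomially many options per facility has no $\eps$-cover with fewer than $n^\kappa/C$ plans.
\item[(b)] Some instance with two options per facility has no $\eps$-cover with fewer than $\exp(\eps^{-m}/C)$ plans.
\end{itemize}
\end{theorem}
\begin{proof}
It suffices to exhibit this many plans at pairwise distance greater than $2\eps$.

(a) Consider outputs $a+BY$, where $|a|\le\frac12$, the matrix $B$ is near $I/4$, and $Y$ is symmetric on the integer points $\{0,\pm e_p,\pm e_p\pm e_q:p\ne q\}$. The covariance matrices of such $Y$ fill a neighborhood of that of the uniform distribution. Thus $a$, $B^{-\top}$ and the covariance matrix $\Gamma$ of $BY$ can be chosen independently in fixed small open sets, with $\Gamma\succeq I/C$ and with A1 satisfied. Take $a$ on a grid of mesh $1/n$, and take $\Gamma$ and $B^{-\top}$ on grids of mesh $n^{-1/2}$. This gives at least $n^\kappa/C$ options. Offer all of them to every facility, and consider the plans in which all facilities choose the same option.

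Take two such plans, and recall that $|\phi(t)-\phi'(t)|\le|t|\,W_1$.
\begin{itemize}
\item If $a\ne a'$, the means differ by at least $1$.
\item If $\Gamma\ne\Gamma'$, choose a unit vector $u$ with $|u^\top(\Gamma-\Gamma')u|\ge n^{-1/2}$. By symmetry of $Y$, we have $\log|\phi(u/\sqrt n)|=-\frac12u^\top\Gamma u+O(1/n)$. The two characteristic functions thus differ by at least $1/(C\sqrt n)$ at $u/\sqrt n$.
\item If $B\ne B'$, take corresponding columns $t\ne t'$ of $2\pi B^{-\top}$ and $2\pi B'^{-\top}$. They satisfy $n^{-1/2}\le|t-t'|\le1$ and $|t|\le C$. As $Y$ is integral, $|\phi(t)|=1$ and $|\phi'(t)|=|\phi'(t-t')|$. The latter is at most $e^{-1/C}$ by Lemma~\ref{lem:basic}(b,c).
\end{itemize}
In every case $W_1\ge1/C$.

(b) Choose $2k$ points $u_{ia}$ in the unit ball, with $i\le k$, $a\in\{1,2\}$ and $k\ge\eps^{-m}/C$, so that they and the origin are pairwise at least $100\eps$ apart. Under option $a$, facility $i\le k$ produces $u_{ia}$ with probability $1/(6k)$, and $0$ otherwise. The other facilities produce $0$.

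Let $x$ and $y$ differ in at least $k/4$ of the first $k$ positions. Put $f(z)=(100\eps-\operatorname{dist}(z,\{u_{i,x_i}:i\le k,\ x_i\ne y_i\}))_+$. Counting outcomes with exactly one nonzero output gives $\Ex f(\xi_x)\ge100\eps\cdot\frac1{24}\cdot\frac56$. On the other hand, $f(\xi_y)=0$ unless at least two outputs are nonzero, so $\Ex f(\xi_y)\le100\eps/72$. The difference exceeds $2\eps$. The Gilbert--Varshamov bound provides $e^{k/C}$ plans that pairwise differ in this way.
\end{proof}

Theorem~\ref{thm:main} does not depend on the number of options, and every distribution on the unit ball is within $\eps/n$ of one from a fixed finite set. Together, Theorems~\ref{thm:main} and \ref{thm:lowercover} therefore give a purely probabilistic statement. At every sufficiently small fixed radius, the laws of all sums of $n$ independent vectors in the unit ball of $\R^m$ have $W_1$-covering number $n^{m(3m+5)/4+o(1)}$.

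\subsection{Running time}

The next bounds apply to all algorithms, including those that inspect $Q$. Both use a linear second stage.

\begin{theorem}\label{thm:lowertime}
\begin{itemize}
\item[(a)] Let $m=1$ and $Q(z)=|z|$. Unless $\mathrm P=\mathrm{NP}$, no algorithm attains error $\eps$ in time polynomial in $1/\eps$ and the input length. Under ETH, none does so in time $2^{o(\eps^{-1/9})}$ times a polynomial in the input length.
\item[(b)] Under ETH there is $\alpha>0$ such that, for every sufficiently large fixed $m$, no algorithm attains error $1$ in time $O(S^{\alpha m^2})$. Here $S$ is the input length, and $Q$ is given by an explicit linear program.
\end{itemize}
\end{theorem}
\begin{proof}
Both parts reduce from \textsc{Balance}.

(a) Let $n=V$ and $p=1/(1000V^4)$. Let $U_i$ equal $j/V$ with probability $pA_{ji}$ for $j=1,\dots,V$, and $0$ otherwise. Facility $i$ chooses a sign $s_i$ at no cost and produces $s_iU_i$. If at most two of the $U_i$ are nonzero, then
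\[
\Bigl|\sum_is_iU_i\Bigr|=\sum_iU_i+\sum_{i<i'}(s_is_{i'}-1)\min\{U_i,U_{i'}\}.
\]
If $\nu\ge3$ of them are nonzero, the two sides differ by at most $\nu^2\le9\binom\nu3$. The expected difference is thus at most $\frac32(4Vp)^3\le0.1p^2/V$. Using $\Ex\min\{U_i,U_{i'}\}=\int_0^1\Pr(U_i>u)\Pr(U_{i'}>u)\,du$ and $s_i^2=1$, we obtain
\[
\Bigl|F(s)-\text{const}-\frac{p^2}{2V}\sum_{r=1}^V\Bigl(\sum_{j\ge r}(As)_j\Bigr)^2\Bigr|\le\frac{0.1p^2}V .
\]
The sum of squares is $0$ if $As=0$, and at least $1$ otherwise. An error of $\eps=p^2/(4V)=\Theta(V^{-9})$ therefore decides the instance.

(b) Let $K=\lfloor m(m-1)/4\rfloor$. Split the variables into $K$ groups of size at most $\lceil V/K\rceil$, and split the rows in the same way. Put $N=9^{\lceil V/K\rceil}$, and label the sign patterns of each variable group by distinct integers $a\in[1,N]$. Combine the rows in each row group $j$ with weights $1,9,9^2,\dots$. The system $As=0$ becomes
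\[
\sum_{g=1}^Kv_j(g,a_g)=0\qquad(j=1,\dots,K),
\]
where $a_g$ labels the pattern of group $g$, and the $v_j(g,a)$ are integers of modulus at most $N$.

Create $M=N^{20}$ facilities for each variable group, each choosing one of its labels. Thus $n=KM$. Let $\bar a_g$ be the average label in group $g$, and let $\bar v_j$ be the sum of $v_j(g,a)/M$ over all facilities. Define
\[
\Phi=\sum_g\bigl(\overline{a_g^2}-\bar a_g^{\,2}\bigr)+\sum_j\bar v_j^{\,2},
\]
where $\overline{a_g^2}$ is the average squared label. A solution of $As=0$ gives $\Phi=0$. Conversely, suppose that $\Phi<1/(8N)$. The variance of the labels in a group is at least half the fraction of facilities that avoid its most frequent label. Switching all facilities to the most frequent labels thus changes each $\bar v_j$ by at most $4N\Phi<\frac12$. As $|\bar v_j|<\frac12$, these labels solve the system.

We now encode $\Phi$ in the covariance matrix. Each of the $2K$ statistics $\tau\in\{\bar a_g,\bar v_j\}$ has the form $M^{-1}\sum_ir_{i\tau}$, where $|r_{i\tau}|\le N$ depends only on the option of facility $i$. Assign to each statistic its own pair $\{p,q\}$ of coordinates. Facility $i$ draws one statistic uniformly and produces $\frac12(\zeta e_p+\zeta'e_q)$, where $\zeta,\zeta'$ are uniform signs with $\Ex\zeta\zeta'=r_{i\tau}/N$. The total output is centered, its coordinate variances do not depend on the plan, and $\Sigma_{pq}=M\tau/(8KN)$.

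Let $R=\lceil n^{3/5}\rceil$. Put $\varsigma_\tau=-1$ for the statistics $\bar a_g$, and $\varsigma_\tau=1$ for the others. The polynomial $\varsigma_\tau u^4+6R^2u^2$ is convex on $[-R,R]$. Let $f_\tau$ be its piecewise linear interpolant at the multiples of $\frac12$ in $[-R,R]$, extended linearly. Define
\[
Q_0(z)=\sum_\tau\bigl(f_\tau(z_p+z_q)+f_\tau(z_p-z_q)\bigr).
\]
This function is $CR^3$-Lipschitz, and it is the value of a linear program of size polynomial in $n$.

At $z=\xi_x$, each $u=z_p\pm z_q$ is a multiple of $\frac12$. By Hoeffding's inequality, $|u|>R$ has probability at most $2e^{-n^{1/5}/2}$. Also $\Ex u^4=3(\Ex u^2)^2+O(n)$, where $\Ex u^2=\Sigma_{pp}+\Sigma_{qq}\pm2\Sigma_{pq}$. With $\Gamma=24(M/(8KN))^2$, we obtain
\[
\Ex Q_0(\xi_x)=\text{const}+\Gamma\sum_\tau\varsigma_\tau\tau^2+O(n).
\]
Let label $a$ cost $\Gamma a^2/M$. The objective is then $\text{const}+\Gamma\Phi+O(n)$. Divide it by $CR^3$, so that A2 holds. The error term tends to zero, while the threshold $\Phi=1/(8N)$ corresponds to a gap of at least $M^{1/5}/(CN^3)=N/C$. For large $V$, a plan with error $1$ therefore decides the instance.

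For fixed $m$, the instance is built in time $n^{O(1)}=2^{O(V/m^2)}$, with absolute constants in the exponents. An algorithm with running time $O(S^{\alpha m^2})$ would contradict ETH once $\alpha$ is small and $m$ is large.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

We showed that, for independent outputs pooled in a fixed dimension, an exponential number of decision-dependent distributions is no obstacle to polynomial time approximation at any fixed absolute accuracy. A preprocessing step that ignores the second stage leaves $n^{m(3m+5)/4+o(1)}$ plans, and no cover achieves a smaller exponent. We also separated two of the production planning problems of \cite{PH}. The first can be solved to an arbitrarily small fraction of one facility, whereas for the second the attainable error is of order $\sqrt n$, up to subpolynomial factors.

Several questions remain. First, the constants in our analysis are large and we have not tested the algorithm. Its recursion could be used with moderate $T$ and $\delta$ to seed an L-Shaped method. Second, the factor $\exp(\eps^{-m+o(1)})$ is optimal for covers, but an algorithm that inspects $Q$ may do better, and Theorem~\ref{thm:lowertime}(a) leaves room for this. Third, convex recourse functions should be insensitive to lattices. We expect that for them the term $m^2/2$ in \eqref{eq:kappa} can be dropped.

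\begin{thebibliography}{99}\small
\bibitem{BCV} M.~Bazotte, M.~Carvalho, and T.~Vidal. Solving two-stage stochastic programs with endogenous uncertainty via random variable transformation. Preprint, 2024.
\bibitem{BV} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 35, 2006.
\bibitem{DDKT} C.~Daskalakis, A.~De, G.~Kamath, and C.~Tzamos. A size-free CLT for Poisson multinomials and its applications. arXiv:1511.03641.
\bibitem{DaP} C.~Daskalakis and C.~Papadimitriou. Sparse covers for sums of indicators. arXiv:1306.1265.
\bibitem{De} A.~De. Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. arXiv:1712.00918.
\bibitem{DP26} J.~Deng and G.~Pantuso. Pricing mobility services under decision-dependent demand uncertainty: a carsharing case. arXiv:2606.12165.
\bibitem{DKS} I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. arXiv:1505.00662.
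\bibitem{FGPW} S.~Fatemi-Anaraki, M.~Grunow, G.~Pantuso, and S.~Weltge. Network flexibility design under endogenous uncertainty. arXiv:2609.31420.
\bibitem{GTW} E.~Gabetta, G.~Toscani, and B.~Wennberg. Metrics for probability distributions and the trend to equilibrium for solutions of the Boltzmann equation. \emph{J. Stat. Phys.}, 81, 1995.
\bibitem{Hal} G.~Hal\'asz. Estimates for the concentration function of combinatorial number theory and probability. \emph{Period. Math. Hungar.}, 8, 1977.
\bibitem{HP} M.~Hewitt and G.~Pantuso. Production planning under demand and endogenous supply uncertainty. \emph{INFORMS J. Comput.}, doi:10.1287/ijoc.2023.0067.
\bibitem{IK} O.~H. Ibarra and C.~E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. \emph{J. ACM}, 22, 1975.
\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63, 2001.
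\bibitem{JWW} T.~W. Jonsbr{\aa}ten, R.~J.-B. Wets, and D.~L. Woodruff. A class of stochastic programs with decision dependent random elements. \emph{Ann. Oper. Res.}, 82, 1998.
\bibitem{KT} A.~N. Kolmogorov and V.~M. Tikhomirov. $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14, 1959.
\bibitem{LD} J.~Li and A.~Deshpande. Maximizing expected utility for stochastic combinatorial optimization problems. arXiv:1012.3189.
\bibitem{LY} J.~Li and W.~Yuan. Stochastic combinatorial optimization via Poisson approximation. arXiv:1211.1149.
\bibitem{MVV} K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7, 1987.
\bibitem{PH} G.~Pantuso and M.~Hewitt. The L-Shaped method for stochastic programs with decision-dependent uncertainty. arXiv:2506.12753.
\bibitem{Sch} T.~J. Schaefer. The complexity of satisfiability problems. In \emph{Proc. STOC}, 1978.
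\bibitem{Zhai} A.~Zhai. A high-dimensional CLT in $\mc W_2$ distance with near optimal convergence rate. arXiv:1602.05565.
\end{thebibliography}

\end{document}
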